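# On the Interference Between Compositional and Non-Compositional Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that must both describe an object and recognize it as an individual can use shared hidden layers or separate modules. Jarvis et al. (2023) found experimentally that sharing damages systematic generalization. The effect is absent from their linear theory, where each output converges to the same function either way. We prove that in deep ReLU networks of unrestricted width, fitted with minimum weight norm, the damage can be total. To learn to copy one input bit, a split network needs a number of examples independent of its depth $L$. A dense network that also fits one-hot identity labels needs $L^{(1/4+o(1))L}$ examples, and this exponent is exact. We then determine what the dense network learns instead. Take any feature distribution with finite second moments and add one irrelevant Gaussian input of moderately larger variance. With $m$ examples and depth at least $(\log m)^2$, the network's prediction becomes independent of every informative feature. On Gaussian data it keeps only the first principal component. This holds for identity labels of any fixed amplitude, however small.

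## 1 Introduction

A person can recognize a neighbour's dog and still tell that an unfamiliar dog is brown. The first ability rests on memory for an individual. The second is systematic, since it applies one rule to any object with the relevant feature (Fodor & Pylyshyn, 1988). A neural network with enough units can represent both abilities, but it need not acquire both from a finite training set.

Jarvis et al. (2023) studied this tension using datasets with compositional features and non-compositional identity features. They solved the learning dynamics of linear networks on these datasets and argued that systematicity requires modularity. Their evidence for non-linear networks was an experiment, Compositional MNIST (CMNIST). A network labelled the digits of a three-digit number and also named the whole number with a one-hot code. The digit labels generalized well when the two outputs had separate hidden layers, and much worse when the layers were shared.

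Linear theory cannot produce this effect. The converged linear map is $\Sigma^{yx}(\Sigma^x)^+$, and each of its rows depends only on the labels of that output. Splitting the outputs therefore leaves the final compositional prediction unchanged. The same is true of kernel regression. Any explanation must involve features that a non-linear network chooses for itself.

In this work we analyse the features selected by weight decay in deep ReLU networks. In particular,

- We find the sample complexity of copying one bit in a dense network with identity outputs. The network is near chance below $(cL)^{L/4}$ examples and accurate above $(CL)^{L/4}$ (Theorem 5.1).
- We show that splitting the outputs, or replacing weight decay with a sparsity penalty on paths, makes the sample complexity independent of depth (Observations 6.1 and 6.2).
- For general feature distributions we determine the asymptotic norm of the dense network, including its constant, and the input direction it retains. Its prediction is asymptotically independent of all compositional features (Theorem 7.1).

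The dense architecture contains the split one, and the compositional labels are noiseless and fitted exactly. Thus the failure is caused neither by limited capacity nor by missing supervision.

## 2 Background

Weight decay is known to couple the outputs of a ReLU network. Heiss et al. (2021) show that it permits beneficial multi-task learning even at infinite width. Nakhleh et al. (2024) characterize shallow multi-output solutions and relate them to kernel methods. Harmful transfer has been analysed when the shared layer has limited capacity (Wu et al., 2020), and Boopathy et al. (2024) derive an advantage for modularity in a stylized model of generalization error. We know of no earlier proof that an auxiliary output can drive a supervised task to chance in networks of unrestricted width.

The closest theory concerns the low-rank bias of depth. Deep networks with controlled norms have nearly rank-one layers (Golowich et al., 2018; Timor et al., 2023). Jacot (2023) shows that very deep global minimizers have approximately rank one, by comparison with a network that projects the data onto a line and interpolates there. We use the same comparison. Low rank alone does not imply poor generalization in our setting: the target is scalar, and a module of any depth learns it. The question is which one-dimensional code the network selects.

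Parkinson et al. (2024) use comparisons with interpolants to prove sample complexity lower bounds for targets that are expensive to represent. Our target is cheap to represent. Our control of how much a network can bend along a line builds on Savarese et al. (2019) and on the depth saturation theorem of Nakhleh & Nowak (2026).

Finally, contrastive learning can suppress useful features in favour of features that distinguish instances (Chen et al., 2021; Robinson et al., 2021). Xue et al. (2023) prove this for linear models with a small embedding dimension or imperfect augmentations, and show that adding supervision can prevent it. In our setting the suppressed feature is itself supervised.

## 3 A Space of Datasets with Position and Identity

A training set contains $m$ objects. Object $i$ has compositional features $\omega_i\in\mathbb R^n$, a label $y_i=y(\omega_i)\in[-1,1]$, and a position $\xi_i\in\mathbb R$ that is irrelevant to the label. Write $x_i=(\xi_i,\omega_i)$. The input and output vectors are

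$$X_i=(x_i,\ \alpha e_i),\qquad Y_i=(y_i,\ \beta e_i),$$

where $e_i$ is the $i$th basis vector of $\mathbb R^m$, $\alpha\ge0$ and $\beta>0$.

In the notation of Jarvis et al. (2023), $\alpha=r\sqrt{k_x}$ and $\beta=r\sqrt{k_y}$. We depart from their datasets by adding the scalar position and by giving each object, rather than each feature pattern, its own identity. A test object has no learned identity, so it is presented as $(x,0)$.

We study two families. All parameters other than $m$ and the depth are fixed.

**Corridor datasets.** The $\omega_i$ are independent and uniform on $\{-1,1\}^n$, and $y(\omega)$ is the first coordinate of $\omega$. The positions are $\xi_i=si/m$, and $\alpha=0$. A test object has uniform features and an independent uniform position in $[0,s]$.

**General datasets.** Training and test objects are independent. Each has $\omega\sim\mu$, where $\mathbb E\,\omega\omega^T\preceq I$, and an independent position $\xi\sim N(0,s^2)$. The label $y$ is any $[-1,1]$-valued function computed by a ReLU network. We impose two conditions.

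1. Either $s>2$, or $\mu$ is a centred Gaussian and $s>1$.
2. Either $\alpha>0$, or $n\ge8$ and $\mu$ has a bounded density and finite moments of all orders.

### 3.1 Systematicity as Generalization at Minimum Norm

A network of depth $L\ge3$ computes

$$z_1=W_1X+b_1,\qquad z_l=W_l\,\sigma(z_{l-1})+b_l,\qquad f=z_L,$$

where $\sigma$ is the ReLU. The hidden widths are arbitrary and finite. The cost of the network is $\|\theta\|^2=\sum_l\|W_l\|_F^2$, so biases are not penalized. We write $f_0$ for the compositional output and $f_1,\dots,f_m$ for the identity outputs.

**Definition 3.1.** A network is *trained* if it fits its training labels exactly and its cost is within $1/m$ of the infimum over all networks of that depth which do so. A *dense* network is trained on all of $Y_i$. A *split* network has two separately trained modules of depth $L$. Both receive $X_i$; one fits $y_i$ and the other fits $\beta e_i$.

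Let $F(x)$ be $f_0(x,0)$ clipped to $[-1,1]$. The test error is

$$\mathcal E=\mathbb E\,(F(x)-y(\omega))^2.$$

Clipping can only lower the error. The best constant prediction has error $\operatorname{Var}(y)$, which we call chance.

## 4 The Geometry of Minimum-Norm ReLU Networks

Let $P=\prod_l\|W_l\|_F$ be the *product* of a network. Rescaling layers, together with their biases, preserves the function and the product. The least cost obtainable by rescaling is $LP^{2/L}$. Hence, if some network fits the data with product at most $\bar P$, where $\bar P\ge1$, then every trained network satisfies

$$\|\theta\|^2\le L\bar P^{2/L}+1/m,\qquad P\le e^{1/(2m)}\bar P. \tag{1}$$

Unless stated otherwise, we rescale so that $\|W_l\|_F=1$ for $l<L$. Each hidden layer is then a $1$-Lipschitz function of the previous layer, and $V=W_L$ has norm $P$.

One way to fit the data is by lookup. Suppose a scalar network of depth at most $L-2$ and product $Q$ assigns distinct *addresses* $t_i$ to the objects. Add a large bias and carry the address through single units with weight one. Let $d_i$ be the jump in slope at $t_i$ of the piecewise linear interpolant of the pairs $(t_i,Y_i)$, extended by constants at both ends. A last hidden layer with units $\|d_i\|^{1/2}\sigma(t-t_i)$ then fits the data with product

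$$Q\sum_i\|d_i\|. \tag{2}$$

This product does not depend on the depth.

Two lemmas constrain every network, whether or not it uses lookup. Both are proved in Appendix A. We write $\mathrm{TV}$ for total variation.

**Lemma 4.1 (Bending).** *Move at unit speed along a straight line, either in input space or in the pre-activation space of a hidden layer before $L-1$. Let $\gamma_l(t)$ be the resulting pre-activation at a later hidden layer $l$.*

*(a) We have $\|\gamma_l'\|\le1$ and $\mathrm{TV}(\gamma_l')\le2$.*

*(b) If a unit of layer $l$ has incoming weights $w_u$ and activation $\phi_u(t)$, then $\mathrm{TV}(\phi_u')\le2\|w_u\|$.*

*(c) Let $G(t)\in\mathbb R^m$ be the identity outputs. For every $k\ge1$ there is an orthogonal projection $\Pi$, with kernel of dimension at most $k$, such that $\mathrm{TV}(\Pi G')\le P(1+2/\sqrt k)$.*

Parts (a) and (b) are a form of depth saturation (Nakhleh & Nowak, 2026). Part (c) removes the factor of two outside a few output directions. This is what allows us to obtain exact constants.

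Let $W_\Omega$ be the columns of $W_1$ that read $\omega$. Let $\lambda_1(W)\ge\lambda_2(W)$ be the two largest singular values of $W$, and put

$$\kappa_l=\prod_{k\le l}\lambda_1(W_k)\lambda_2(W_k)\le2^{-l}.$$

**Lemma 4.2 (Area).** *Let $\psi$ be a $1$-Lipschitz scalar function of a hidden pre-activation $z_l$, viewed as a function of the test input. For every interval $I$ and all $\omega,\bar\omega$,*

$$\left|\int_I (F\,\partial_\xi\psi)(\xi,\omega)\,d\xi-\int_I (F\,\partial_\xi\psi)(\xi,\bar\omega)\,d\xi\right|\le 2\|W_\Omega(\omega-\bar\omega)\|+P\kappa_l|I|\,\|\omega-\bar\omega\|.$$

*The same holds with $F$ replaced by any $1$-Lipschitz function of $f_0$ bounded by one.*

Thus, if a network contracts areas while remaining sensitive to position, its average prediction can hardly depend on $\omega$. We now show that identity outputs force both conditions.

## 5 The Onset of Systematicity in Dense Networks

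**Theorem 5.1.** *Fix $n$, $\beta>0$ and $\varepsilon\in(0,1)$. There is an $s_0$ such that, for every corridor length $s\ge s_0$, there are constants $c,C>0$ with the following property. With probability tending to one as $m\to\infty$, every trained dense network of every depth $L\ge3$ satisfies:*

*(i) if $m\le(cL)^{L/4}$, then $\mathcal E\ge1-\varepsilon$;*

*(ii) if $m\ge(CL)^{L/4}$, then $\mathcal E\le\varepsilon$.*

*Proof Sketch:* Lookup by position has product of order $m^2/s$. To produce the identity labels within this budget, the hidden representation must move at a fixed positive speed along most of the corridor. This leaves a bounded total of squared weight for all second singular values together. Areas therefore contract by a factor $(O(1)/L)^{L/2-1}$, and Lemma 4.2 gives (i).

For (ii), the compositional output could always be given a private pathway at cost $L$. Its readout therefore has squared norm at most $L+1$. When $m^{4/L}$ is much larger than $L$, this is too little to make the output bend between most neighbouring training points. The full proof is in Appendix B.

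The sample complexity is thus $L^{(1/4+o(1))L}$. Equivalently, a dense network given $m$ examples loses the rule at depth $(4+o(1))\log m/\log\log m$. This happens even for $n=1$, where the network has two inputs and one of them is the label.

## 6 Modularity and Sparsity

The difficulty disappears when the two outputs stop sharing hidden layers. The inputs need not be partitioned.

**Observation 6.1.** *For every dataset in either family there is an $L_0$ such that, as $m\to\infty$, $\mathcal E\to0$ in probability, uniformly over all trained split networks of all depths $L\ge L_0$.*

*Proof Sketch:* The label can be computed once and carried through the remaining layers with unit weights. By (1), the compositional module has a Lipschitz constant independent of $m$ and $L$.

Jarvis et al. (2023) close by asking whether sparsity could supply the necessary bias without being tailored to the task. For the interference studied here it can. The *path norm* is the sum, over input-output paths, of the absolute product of the weights on the path (Neyshabur et al., 2015).

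**Observation 6.2.** *The conclusion of Observation 6.1 holds for dense networks if the cost in Definition 3.1 is replaced by the path norm.*

*Proof Sketch:* The path norm is a sum over outputs. The compositional output therefore gains nothing by reusing features built for the identity outputs.

Both observations are proved in Appendix C.

## 7 General Feature Distributions

We now move from binary features to arbitrary ones, and identify the code that the dense network selects.

**Theorem 7.1.** *Fix a general dataset. As $m\to\infty$, the following hold in probability, uniformly over all trained dense networks of all depths $L\ge(\log m)^2$.*

*(i) The product satisfies*
$$\frac{P}{m^2}\longrightarrow\frac{\beta}{s}\sqrt{\frac{3}{2\pi}}.$$

*(ii) The fraction of $\|W_1\|_F^2$ in the position column tends to one.*

*(iii) The test prediction is asymptotically independent of the compositional features. That is, for every bounded Lipschitz function $\chi$,*
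$$\mathbb E\,\big|\,\mathbb E[\chi(f_0)\mid\omega]-\mathbb E\chi(f_0)\,\big|\longrightarrow0.$$
*In particular, $\mathcal E\ge\operatorname{Var}(y)-o(1)$.*

*Proof Sketch:* We first show that all but $o(m)$ objects can be replaced by points on one straight line in a middle layer, with negligible change to their outputs. These points are addresses. By Lemma 4.1(c), decoding identities from addresses with gaps $\Delta_i$ costs about $\sqrt6\,\beta\sum_i1/\Delta_i$ or more. For addresses of density $p$, this is at least about $\sqrt6\,\beta m^2\int p^2$.

A lookup network attains this value, and it stores the compositional labels at lower-order cost by sorting nearby addresses. To leading order, then, the network minimizes $\int p^2$ and disregards the rule. Gaussian isoperimetry shows that position is the unique optimal address, up to sign and translation. Lemma 4.2 then gives (iii). The full proof is in Appendix D.

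Minimizing $\int p^2$ maximizes the Rényi entropy of the address. An infomax principle of the kind proposed by Linsker (1988) therefore emerges inside a supervised network and overrides its supervision. For Gaussian inputs with a simple top eigenvalue, the first principal component plays the role of $\xi$ after a rotation and a choice of units. Every rule that depends only on the other components is then lost, however small the eigenvalue gap.

The proof uses only the cost bound of Definition 3.1 and a mean squared training error tending to zero. It therefore also covers minimizers of the mean squared error plus $\gamma\|\theta\|^2$, for any $\gamma>0$ with $\gamma L\to0$.

## 8 Discussion

We have shown that the interference observed by Jarvis et al. (2023) can separate modular from dense networks by a super-exponential factor in sample complexity. Identity labels make a deep network build a lookup table. Adding the compositional labels to that table is then cheaper than carrying a second signal through every layer. A module is useful because it has no access to the table.

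The results have three limitations. First, they concern near-minimizers of the weight norm. We do not show that gradient descent reaches these networks, or that this mechanism operated in the CMNIST experiment, which used no explicit regularization. Second, the statements are asymptotic, and both theorems rely on an irrelevant continuous input of sufficient spread. Third, the exact threshold is known only for corridor datasets. For general datasets we prove failure up to $e^{\sqrt L}$ examples and leave the matching bound open.

## Appendix A: Proofs of the Geometric Lemmas

For points $t_1<\dots<t_N$ with gaps $\Delta_i=t_{i+1}-t_i$, define

$$\Lambda_i\phi=\frac{\phi(t_{i+1})-\phi(t_i)}{\Delta_i}-\frac{\phi(t_i)-\phi(t_{i-1})}{\Delta_{i-1}},\qquad 1<i<N.$$

This is the integral of the $i$th hat function against $d\phi'$. The hat functions sum to at most one. Hence, for scalar or vector $\phi$,

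$$\sum_i\|\Lambda_i\phi\|\le\mathrm{TV}(\phi'). \tag{3}$$

### A.1 Proof of Lemma 4.1

For a continuous piecewise linear $\phi:\mathbb R\to\mathbb R$ with successive slopes $p_1,\dots,p_j$, let $B(\phi)$ be the variation of the list $(0,p_1,\dots,p_j,0)$. This is a seminorm, and $\mathrm{TV}(\phi')\le B(\phi)$.

We claim that $B(\sigma\circ\phi)\le B(\phi)$. On each bounded maximal interval where $\phi<0$, the slopes begin negative and end positive. A zero can therefore be inserted among them without changing the variation. An unbounded such interval is already adjacent to a zero at one end of the list. Deleting the original slopes on all these intervals gives the list for $\sigma\circ\phi$, up to repetitions. Deletion cannot increase variation, which proves the claim.

In the layer containing the line, the signals $\phi_v$ passed to the next layer satisfy $\sum_vB(\phi_v)^2\le4$. Suppose this inequality holds at layer $l-1$. By Cauchy–Schwarz, each unit $u$ of layer $l$ has

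$$B(\phi_u)\le B(\gamma_{l,u})\le2\|w_u\|.$$

Since $\sum_u\|w_u\|^2=1$, the inequality holds at layer $l$. This proves (b). We also have $\mathrm{TV}(\gamma_l')\le\sum_v\|W_le_v\|B(\phi_v)\le2$. The speed bound holds because the layers are $1$-Lipschitz. This proves (a).

For (c), let $U$ consist of the identity rows of $V$, and let $\Pi$ remove its top $k$ left singular directions. Then $\|\Pi U\|_{op}\le P/\sqrt k$. Write $\gamma=\gamma_{L-1}$, and let $D(t)$ be the diagonal matrix with entries $\mathbf 1[\gamma_u(t)>0]$. Each jump of $\Pi G'$ equals

$$\Pi UD_+(\gamma'_+-\gamma'_-)+\Pi U(D_+-D_-)\gamma'_-,$$

where the subscripts denote one-sided limits. By (a), the norms of the first terms sum to at most $2P/\sqrt k$.

Unit $u$ contributes to the second term only when it switches. It switches on and off alternately. Its left slope is non-negative when it switches on and negative when it switches off. The absolute values of these alternating slopes therefore sum to at most $B(\gamma_u)/2\le\|w_u\|$. Hence the second terms contribute at most $\sum_u\|Ue_u\|\|w_u\|\le P$. ∎

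### A.2 Proof of Lemma 4.2

Apply Green's formula $\oint F\,d\psi=\iint dF\wedge d\psi$, which is valid for Lipschitz functions, to the planar rectangle $I\times[\bar\omega,\omega]$. Two sides give the integrals in the statement. Each of the other two contributes at most $\|W_\Omega(\omega-\bar\omega)\|$, because $|F|\le1$ and $\psi$ is a $1$-Lipschitz function of $z_1$.

On each linear region of the rectangle, $z_l$ has linear part $W_lD_{l-1}\cdots D_1W_1$, where the $D_k$ are diagonal zero-one matrices. This map multiplies areas by at most $\kappa_l$. As functions of $z_l$, $F$ and $\psi$ have Lipschitz constants at most $P$ and $1$. Thus $|dF\wedge d\psi|\le P\kappa_l$ almost everywhere, and integration gives the bound. The argument used only the bound on $|F|$ and its Lipschitz constant. ∎

## Appendix B: Proof of Theorem 5.1

Using $t_i=\xi_i$ in (2) gives a network with product at most

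$$\bar P=4\sqrt{1+\beta^2}\;m^2/s.$$

For large $m$, (1) gives $P\le2\bar P$. The events used below depend only on the training set, so the conclusions are uniform over depths and networks.

### B.1 Failure Below the Threshold

**The representation moves along most of the corridor.** Put $h=z_{L-2}$ and fix a pattern $\bar\omega$. Divide $[0,s]$ into $J=\lceil\sqrt s\,\rceil$ equal intervals. Call index $i$ *good* for an interval if objects $i-1,i,i+1$ lie in its interior and all have features $\bar\omega$. By the law of large numbers, with probability tending to one, each interval has at least $8^{-n}m/(2J)$ good indices.

Let $0<\eta<1/2$. Call an interval *slow* if $\|\partial_\xi h(\xi,\bar\omega)\|\le2\eta$ almost everywhere on it. Let $S$ be the set of good indices of slow intervals.

Apply $\Lambda_i$, on the grid of training positions, along the line $\omega=\bar\omega$. A last hidden unit is a $\|w_u\|$-Lipschitz function of $h$, so $|\Lambda_i\phi_u|\le4\eta\|w_u\|$ for $i\in S$. By (3) and Lemma 4.1(b), we also have $\sum_i|\Lambda_i\phi_u|\le2\|w_u\|$. Therefore

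$$\sum_{i\in S}\sum_u(\Lambda_i\phi_u)^2\le8\eta.$$

For $i\in S$, exact fitting gives $\sum_uV_{iu}\Lambda_i\phi_u=\Lambda_if_i=-2\beta m/s$. Cauchy–Schwarz now yields

$$2\beta m|S|/s\le P\sqrt{8\eta}.$$

Hence the fraction of slow intervals is at most $C_0\sqrt\eta$, where $C_0$ depends only on $n$ and $\beta$. Fix $\eta$ so that this fraction is at most $\varepsilon/8$. The choice does not depend on $s$.

**Areas contract.** Some interval is not slow, so $\prod_{l\le L-2}\lambda_1(W_l)\ge\eta$. Each hidden weight matrix satisfies

$$\lambda_2^2\le1-\lambda_1^2\le2\log(1/\lambda_1). \tag{4}$$

Put $A=2\log(1/\eta)$. The arithmetic-geometric mean inequality gives

$$\kappa_{L-2}\le\left(\frac{A}{L-2}\right)^{L/2-1}.$$

Take $c=1/(6A)$. If $m\le(cL)^{L/4}$, then $m^2\kappa_{L-2}\le cL\,2^{1-L/2}$. In this range $L\to\infty$ as $m\to\infty$, so $P\kappa_{L-2}\to0$ uniformly.

**The average prediction barely depends on the features.** Let $v_I$ be the mean of $\partial_\xi h(\cdot,\bar\omega)$ over an interval $I$. Let $\tau_I(\omega)$ be the variation of $\partial_\xi h(\cdot,\omega)$ in the interior of $I$. Lemma 4.1(a) gives $\sum_I\tau_I(\omega)\le2$.

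If $\|v_I\|\le\eta$ and $I$ is not slow, then $\tau_I(\bar\omega)>\eta$. There are at most $2/\eta$ such intervals.

On an interval with $\|v_I\|>\eta$, take $\psi=v_I\cdot h/\|v_I\|$. Put $D=2\sqrt n$. For any pattern $\omega$, the mean of $\partial_\xi\psi(\cdot,\omega)$ over $I$ is within $2D/|I|$ of $\|v_I\|$, and for $\bar\omega$ it equals $\|v_I\|$. The derivative differs from its mean by at most $\tau_I(\omega)$. Lemma 4.2 therefore gives

$$\eta\left|\int_I\big(F(\xi,\omega)-F(\xi,\bar\omega)\big)d\xi\right|\le4D+|I|\big(\tau_I(\omega)+\tau_I(\bar\omega)+P\kappa_{L-2}D\big).$$

Let $\bar F(\omega)=\mathbb E_\xi F(\xi,\omega)$. Sum over these intervals and use $|F|\le1$ on the others. This gives

$$|\bar F(\omega)-\bar F(\bar\omega)|\le\frac1\eta\left(\frac{4DJ}{s}+\frac4J+P\kappa_{L-2}D\right)+\frac\varepsilon4+\frac4{\eta J}.$$

The right side is at most $\varepsilon/2$ when $s\ge s_0(n,\beta,\varepsilon)$ and $m$ is large. Since $\mathbb Ey=0$ and $y^2=1$,

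$$\mathcal E\ge1-2\,\mathbb E\big[(\bar F(\omega)-\bar F(\bar\omega))\,y\big]\ge1-\varepsilon.$$

### B.2 Success Above the Threshold

Consider the trained network before rescaling, and let $v$ be the row of $W_L$ that produces $f_0$. Set $v$ to zero and add a chain of $L$ unit weights that copies the label bit. With suitable biases the new network still fits the data. Its cost changes by $L-\|v\|^2$, so $\|v\|^2\le L+1$.

By (1) and the arithmetic-geometric mean inequality,

$$\prod_{l<L}\|W_l\|_F\le\left(\frac{L+1}{L-1}\,\bar P^{2/L}\right)^{(L-1)/2}\le e\,\bar P^{1-1/L}.$$

The scalar network $f_0$ therefore has product $Q\le C_1\sqrt L\,m^{2-2/L}$, where $C_1$ depends only on $s$ and $\beta$. If $m\ge(CL)^{L/4}$, then $Q\le C_1m^2/\sqrt C$. By Lemma 4.1(b) and Cauchy–Schwarz, $\partial_\xi f_0(\cdot,\omega)$ has total variation at most $2Q$.

For each $\omega$, consider the gaps between consecutive training positions with features $\omega$. By the law of large numbers there is a $K=K(n,\varepsilon)$ such that, with probability tending to one, gaps of length at most $Ks/m$ cover all but a fraction $\varepsilon/8$ of the corridor, for every $\omega$.

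The function $f_0-y$ vanishes at both ends of each gap. On that gap, its absolute value is therefore at most the length of the gap times the variation of its derivative there. Since $(F-y)^2\le\min\{4,\,2|f_0-y|\}$,

$$\mathcal E\le\frac\varepsilon2+\frac2s\left(\frac{Ks}{m}\right)^2 2Q\le\frac\varepsilon2+\frac{4K^2sC_1}{\sqrt C}.$$

Choosing $C$ large completes the proof. ∎

## Appendix C: Proofs of the Observations

In both families, the empirical distribution of the $x_i$ converges weakly, in probability, to the test distribution. Weak convergence is uniform over any class of functions with a common bound and a common Lipschitz constant (Dudley, 2002, Chapter 11).

**Proof of Observation 6.1.** Take a fixed network for $y$ and append layers computing $t\mapsto\sigma(t+1)-1$. This gives product at most a constant $P_0\ge1$ at every depth $L\ge L_0$. By (1), the trained compositional module has product at most $2P_0$, so it is $2P_0$-Lipschitz. After rescaling,

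$$\sum_i\|W_1(0,\alpha e_i)\|^2\le\alpha^2. \tag{5}$$

Thus $\frac1m\sum_i(F(x_i)-y_i)^2\le4P_0^2\alpha^2/m$. The functions $(F-y)^2$ have a common bound and a common Lipschitz constant on the support of the data. Their test averages therefore tend to zero uniformly. ∎

**Proof of Observation 6.2.** Replacing $f_0$ by the private module above changes no path to an identity output. The paths ending at $f_0$ therefore have total absolute weight at most a constant $P_1$, independent of $m$ and $L$.

Let $\pi_j$ be the part of this total that starts at input $j$. Then $|f_0(X)-f_0(X')|\le\sum_j\pi_j|X_j-X_j'|$. Hence $f_0$ is $P_1$-Lipschitz and $\sum_i|F(x_i)-y_i|\le\alpha P_1$. We conclude as before. ∎

## Appendix D: Proof of Theorem 7.1

Let $\varphi$ and $\Phi$ be the density and distribution function of $N(0,s^2)$. Put

$$H=\int\varphi^2=\mathbb E\varphi(\xi)=\frac1{2\sqrt\pi\,s}.$$

### D.1 A Lookup Network

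Divide the line into cells of length $w=m^{-0.99}$. If cell $j$ contains $N_j>0$ training positions, divide it into $N_j$ equal parts. Assign the midpoints of these parts as addresses to the objects of the cell, in increasing order of label.

At an address that is neither first nor last in its cell, the identity part of $d_i$ has norm $\sqrt6\,\beta N_j/w$. Every gap adjacent to an address in cell $j$ has length at least $w/(2N_j)$. The first and last addresses therefore contribute $O(N_j/w)$. The labels are monotone within the cell, so the label coordinate also contributes $O(N_j/w)$ in total. Hence

$$\sum_i\|d_i\|\le\sqrt6\,\beta\sum_jN_j^2/w+O(m/w)=\sqrt6\,\beta m^2\|\hat p\|_2^2+o(m^2),$$

where $\hat p$ is the histogram density of the positions. Jensen's inequality gives $\|\mathbb E\hat p\|_2^2\le H$. The binomial variance gives $\mathbb E\|\hat p-\mathbb E\hat p\|_2^2\le1/(mw)\to0$. Thus $\|\hat p\|_2^2\le H+o(1)$ in probability.

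It remains to compute the addresses with product $1+o(1)$. The displacements $\nu_i=t_i-\xi_i$ satisfy $\|\nu\|\le m^{-0.49}$. If $\alpha>0$, the linear map with weights $(1,0,\nu/\alpha)$ suffices.

If $\alpha=0$, we use the Fourier argument of Barron (1993) and Breiman (1993). The $x_i$ have a bounded density in dimension at least nine, and all their moments are finite. By union bounds, with probability tending to one they are pairwise more than $\delta=m^{-0.23}$ apart and have norms at most $R=m^{0.01}$.

Let $\chi_0$ be smooth, supported in the ball of radius $1/2$, with $\chi_0(0)=1$. Put

$$q(x)=\sum_i\nu_i\,\chi_0(x-x_i/\delta).$$

The supports are disjoint, so every fixed integer-order $L^2$ Sobolev norm of $q$ is $O(\|\nu\|)$. Cauchy–Schwarz then gives $\int(1+\|\zeta\|)^2|\hat q(\zeta)|\,d\zeta=O(\|\nu\|)$.

By Fourier inversion, $\nu_i=q(x_i/\delta)$ is an integral of cosines $\cos(\zeta\cdot x_i/\delta+\vartheta_\zeta)$ with weights proportional to $|\hat q(\zeta)|$. Piecewise linear interpolation along $\zeta$ realizes each cosine on the training set by a two-layer network with

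$$\sum_u|v_u|\|w_u\|\le2\|\zeta\|/\delta+2R\|\zeta\|^2/\delta^2.$$

The infimum of the left side, over two-layer networks with prescribed training values, is a seminorm on $\mathbb R^m$. Its value at $\nu$ is therefore $O(R\delta^{-2}\|\nu\|)=O(m^{-0.02})$. Adding one unit for $\xi$ and rescaling the units gives the addresses with product $1+o(1)$.

In both cases, (1) and (2) show that every trained network satisfies

$$P\le(1+o(1))\sqrt6\,\beta Hm^2. \tag{6}$$

The rest of the proof is deterministic. Fix any sequence of training sets for which (6) and the weak convergence of Appendix C hold. Fix any corresponding sequence of networks with $L\ge(\log m)^2$. Proving the conclusions for all such sequences proves the uniform statement.

### D.2 Shadowing by a Segment

The next lemma adapts the idea of shadowing from hyperbolic dynamics. Fix $0<\eta\le1/10$. Call a hidden layer $l$ *thin* if $\lambda_2(W_l)\le\eta^3$, and let $u_l$ be the top left singular vector of $W_l$. At a thin layer, the component of $z_l$ orthogonal to $u_l$ is an $\eta^3$-Lipschitz function of $z_{l-1}$.

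**Lemma D.1.** *Let $l\ge2$ be thin, and let $l'$ be a hidden layer such that $(l,l']$ contains $K\ge1$ thin layers. Let $A$ be a set of inputs with $\operatorname{diam}z_{l-1}(A)\le D$. Then there are a segment of length $D$ in layer $l$, parallel to $u_l$, and a partition $A=A_0\cup A_1\cup\cdots$ with the following properties.*

*(a) Each $X\in A_0$ has a shadow $p$ on the segment. That is, $|u_l\cdot(p-z_l(X))|\le4\eta^2D$, and the image of $p$ in layer $l'$ is within $\eta^KD$ of $z_{l'}(X)$.*

*(b) For $j\ge1$ we have $\operatorname{diam}z_{l'}(A_j)\le D_j$, where*
$$\eta^2D\le D_j\le3\eta D,\qquad\sum_jD_j^{3/5}\le C_2\,\eta^{1/5}D^{3/5},$$
*and $C_2$ is an absolute constant.*

**Proof.** The set $z_l(A)$ lies within $\eta^3D$ of a segment of length $D$ parallel to $u_l$. Parametrize the segment by $t\in[0,D]$, and give each input the parameter of its projection. Let $\gamma_k(t)$ be the image of the segment in layer $k$.

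By Lemma 4.1(a), we can cut $[0,D]$ into $M\le3/\eta$ intervals such that $\gamma_{l'}'$ has variation at most $\eta$ in the interior of each. Call an interval slow if $\|\gamma'_{l'}\|\le2\eta$ on it, and fast otherwise.

On a fast interval, $\|\gamma_{l'}(t)-\gamma_{l'}(t')\|\ge\eta|t-t'|$. The same inequality holds at earlier layers, because each layer is $1$-Lipschitz. At a thin layer $k\in(l,l']$, the component orthogonal to $u_k$ accounts for at most $\eta^3|t-t'|$. Hence $u_k\cdot\gamma_k$ is monotone on the interval, with slope at least $\eta/2$ in absolute value.

Let $A_0$ consist of the inputs whose parameter lies in a fast interval, at distance at least $4\eta^2D$ from its ends. Follow such an input $X$ through the layers, and suppose that $\|z_{k-1}(X)-\gamma_{k-1}(t)\|\le r$.

- If layer $k$ is not thin, keep $t$. The error does not grow.
- If layer $k$ is thin, move $t$ by at most $2r/\eta$ so that the $u_k$-coordinates agree. The remaining error is at most $\eta^3(r+2r/\eta)\le\eta r$.

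Initially $r=\eta^3D$, so the total movement is at most $2\eta^2D/(1-\eta)<4\eta^2D$. Every move therefore stays inside the interval. This proves (a).

Group the remaining inputs by the slow interval $I$ containing their parameter, or else by a nearby endpoint. In layer $l'$, these groups have diameters at most $D_j=2\eta|I|+10\eta^2D$ and $D_j=10\eta^2D$ respectively. By concavity,

$$\sum_jD_j^{3/5}\le(2\eta D)^{3/5}M^{2/5}+(2M+1)(10\eta^2D)^{3/5}\le C_2\,\eta^{1/5}D^{3/5}.\qquad∎$$

### D.3 Almost All Objects Share One Line

Set

$$\eta=(\log m)^{-1/12},\qquad D_0=\eta^{-1/6},\qquad K=\left\lceil\frac{4\log m}{\log(1/\eta)}\right\rceil.$$

Discard the $o(m)$ objects with $\|X_i\|>D_0/2$. If the mean squared training error is only $o(1)$, discard $o(m)$ more so that the remaining errors are uniformly $o(1)$.

Any two remaining objects have outputs at least $\beta$ apart, so $PD_0\prod_{l<L}\lambda_1(W_l)\ge\beta$. By (4) and (6), $\sum_{l<L}\lambda_2(W_l)^2\le5\log m$ for large $m$. At most $5(\log m)^{3/2}=o(L)$ hidden layers therefore fail to be thin.

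Let $l_0$ be the first thin layer with $l_0\ge L/2$. Apply Lemma D.1 at $l_0$ to all remaining objects, with $D=D_0$. Call the resulting segment the *main segment*, and call the sets $A_j$ with $j\ge1$ *pieces*. Apply the lemma again to each piece with $D_j>m^{-8/5}$, starting at the next thin layer after $l'$, and continue recursively.

There are at most $K$ generations, since $(3\eta)^KD_0\le m^{-2}D_0\le m^{-8/5}$. They use at most $K(K+1)=o(L)$ thin layers, so the construction ends before layer $L-2$.

Over the pieces of all generations,

$$\sum_jD_j^{3/5}\le D_0^{3/5}\sum_{g\ge1}(C_2\eta^{1/5})^g=O(\eta^{1/10}). \tag{7}$$

Every piece has $D_j\ge\eta^2m^{-8/5}$. Thus there are $O(\eta^{-6/5}m^{24/25})=o(m)$ pieces.

Every shadow reproduces the output of its object to within $P\eta^KD_0=o(1)$. In particular, the identity output at the shadow of object $i$ is $\beta e_i+o(1)$, uniformly in Euclidean norm. Distinct objects therefore have distinct shadows.

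We now count the objects that are not shadowed by the main segment.

*Pieces that are not subdivided.* Suppose object $i$ shares such a piece with another object. The output $f_i$ differs between them by at least $\beta/2$, so row $i$ of $V$ has norm at least $\beta m^{8/5}/2$. Since $P=O(m^2)$, only $O(m^{4/5})$ rows are this large. The objects that are alone in their pieces number $o(m)$.

*Segments other than the main one.* Suppose the segment of piece $j$ shadows $N_j\ge3$ objects. Let $P_j$ be the Frobenius norm of their rows of $V$, so that $\sum_jP_j^2\le P^2$. Order the shadows along the segment. Each interior shadow has $-\Lambda_if_i\ge\beta/(2\Delta_i)$. By (3) and Lemma 4.1(b), the last hidden units satisfy $\sum_{i,u}(\Lambda_i\phi_u)^2\le4$. Two applications of Cauchy–Schwarz give

$$\frac\beta2\,\frac{(N_j-2)^2}{D_j}\le-\sum_{i,u}V_{iu}\Lambda_i\phi_u\le2P_j.$$

Hölder's inequality, (6) and (7) now give

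$$\sum_j(N_j-2)_+\le\frac2{\sqrt\beta}\Big(\sum_jD_j^{2/3}\Big)^{3/4}P^{1/2}=o(m).$$

Since there are $o(m)$ pieces, these segments shadow $o(m)$ objects in total.

The main segment therefore shadows $N=m-o(m)$ objects. Parametrize its line by the $u_{l_0}$-coordinate, and define the address function

$$T(X)=u_{l_0}\cdot z_{l_0}(X).$$

The shadow parameters satisfy $|t_i-T(X_i)|\le4\eta^2D_0=o(1)$.

### D.4 The Cost of Decoding Addresses

Relabel the objects so that $t_1<\dots<t_N$. Apply Lemma 4.1(c) to the main line with $k=\lceil\sqrt m\,\rceil$.

Since $\sum_i\|(I-\Pi)e_i\|^2\le k$, all but $O(m^{3/4})$ indices satisfy $\|(I-\Pi)e_i\|\le m^{-1/8}$. For these indices, $\Pi G(t_i)=\beta e_i+o(1)$. Let $S$ consist of the interior indices $i$ such that $i-1$, $i$ and $i+1$ all have this property. Then $|S|=m-o(m)$.

For $i\in S$, take the inner product of $\Lambda_i\Pi G$ with the unit vector $(e_{i-1}-2e_i+e_{i+1})/\sqrt6$. This gives

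$$\|\Lambda_i\Pi G\|\ge\left(\frac{\sqrt6}{2}\beta-o(1)\right)\left(\frac1{\Delta_{i-1}}+\frac1{\Delta_i}\right).$$

Summing, and using (3) and Lemma 4.1(c), we obtain

$$(1+o(1))P\ge\sqrt6\,\beta\sum_{i:\ i,\,i+1\in S}\frac1{\Delta_i}.$$

For any centre $t_0$, put $q_i=\min\{\varphi(t_i-t_0),\varphi(t_{i+1}-t_0)\}$. We have

$$1/\Delta_i\ge2mq_i-m^2q_i^2\Delta_i.$$

Because $\varphi$ is unimodal, $\sum_iq_i^2\Delta_i\le H$ and $\sum_iq_i\ge\sum_i\varphi(t_i-t_0)-O(1)$. Omitting or restoring $o(m)$ terms changes the last sum by $o(m)$. So does replacing $t_i$ by $T(X_i)$ and then, using (5), by $T(x_i,0)$. Weak convergence now gives, uniformly in $t_0$,

$$P\ge\sqrt6\,\beta m^2\big(2\,\mathbb E\varphi(T-t_0)-H-o(1)\big). \tag{8}$$

Here and below, $T=T(\xi,\omega)$ is evaluated on test inputs. Comparing (8) with (6) gives

$$\sup_{t_0}\mathbb E\varphi(T-t_0)\le H+o(1). \tag{9}$$

### D.5 Position Is the Optimal Address

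We use the following consequence of Gaussian isoperimetry (Borell, 1975). Let $Z$ be a $\ell$-Lipschitz function of a standard Gaussian vector, with median $M$, and let $g\sim N(0,1)$. For $t\ge0$,

$$\Pr(Z-M>t)\le\Pr(\ell g>t),\qquad\Pr(Z-M<-t)\le\Pr(\ell g>t).$$

Under the quantile coupling, $Z-M$ therefore lies between $0$ and $\ell g$.

Let $a$ be the norm of the position column of $W_1$, and put $\rho=\sqrt{1-a^2}$. For fixed $\omega$, the function $T(\cdot,\omega)$ is $a$-Lipschitz. Let $M(\omega)$ be its median under $\xi$. Set $t_0=M(0)$ and $\delta=M(\omega)-t_0$. Then $|\delta|\le\|W_\Omega\omega\|$, so $\mathbb E\delta^2\le\rho^2$.

The coupling and unimodality give

$$\mathbb E_\xi\varphi(T-t_0)\ge\mathbb E_\xi\min\{\varphi(\delta),\varphi(\delta+a\xi)\}\ge e^{-\delta^2/(2s^2)}\,\mathbb E_\xi\varphi(\delta+a\xi)\ge\frac{e^{-\delta^2/s^2}}{s\sqrt{2\pi(1+a^2)}}.$$

Average over $\omega$, and use Jensen's inequality and $(1-\rho^2/2)^{-1/2}\ge e^{\rho^2/4}$. We obtain

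$$\mathbb E\varphi(T-t_0)\ge H\exp\!\big(\rho^2(1/4-1/s^2)\big). \tag{10}$$

If $\mu$ is a centred Gaussian, then $T$ is a $\sqrt{s^2a^2+\rho^2}$-Lipschitz function of a standard Gaussian vector. Centring at its overall median $M$ gives instead

$$\mathbb E\varphi(T-M)\ge H\exp\!\big(\rho^2(1-1/s^2)/4\big). \tag{11}$$

Under the conditions of Section 3, the coefficient of $\rho^2$ is positive in (10) or (11). Thus (9) forces $\rho\to0$, which proves (ii). Also, (8) now gives $P\ge(1-o(1))\sqrt6\,\beta Hm^2$. Together with (6), this proves (i).

### D.6 Independence from the Compositional Features

Put $T_0(\xi)=T(\xi,0)-t_0$, with $t_0=M(0)$. Since $\mathbb E|T(\xi,\omega)-T(\xi,0)|\le\rho\to0$, inequality (9) gives

$$\mathbb E\varphi(T_0)\le\mathbb E\varphi(\xi)+o(1).$$

The functions $T_0$ are $1$-Lipschitz and have median zero, so the values $T_0(0)$ are bounded. Every subsequence therefore has a further subsequence converging locally uniformly to a $1$-Lipschitz function $T_\infty$. It suffices to prove (iii) along this further subsequence.

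Both tails of $T_\infty(\xi)$ are dominated by those of $\xi$, and $\mathbb E\varphi(T_\infty)\le\mathbb E\varphi(\xi)$. Since $\varphi(t)$ is strictly decreasing in $|t|$, the tails must be equal. Hence $T_\infty(\xi)$ has the same law as $\xi$. For an independent copy $\xi'$,

$$\mathbb E\big(T_\infty(\xi)-T_\infty(\xi')\big)^2=\mathbb E(\xi-\xi')^2.$$

A $1$-Lipschitz function with this property is an isometry, so $T_\infty(\xi)=\pm\xi$. Changing the sign of $u_{l_0}$ if necessary, we take the sign to be positive.

Fix $\omega$ and $R>0$. Since $\rho\to0$, the function $T(\cdot,\omega)-t_0$ converges to the identity uniformly on $[-R,R]$. Its slope is at most one, so the slope converges to one in $L^1[-R,R]$.

The function $\psi=\Phi(T-t_0)$ is $1$-Lipschitz in $z_{l_0}$. By the previous paragraph, $\partial_\xi\psi(\cdot,\omega)\to\varphi$ in $L^1[-R,R]$, and the same holds at $\omega=0$. Scale $\chi$ so that its bound and Lipschitz constant are at most one. Lemma 4.2 gives

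$$\left|\int_{-R}^R\big(\chi(f_0(\xi,\omega))-\chi(f_0(\xi,0))\big)\varphi(\xi)\,d\xi\right|\le\big(2\rho+2RP\,2^{-L/2}\big)\|\omega\|+o(1)\longrightarrow0.$$

Let $R\to\infty$, and then apply dominated convergence in $\omega$. This shows that $\mathbb E[\chi(f_0)\mid\omega]$ is within $o(1)$ of a constant in $L^1(\mu)$, which is the first claim of (iii).

Taking $\chi$ to be the clipping function gives $\operatorname{Cov}(F,y)\to0$. Therefore

$$\mathcal E\ge\operatorname{Var}(F-y)\ge\operatorname{Var}(y)-o(1).\qquad∎$$
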